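# Learning Every Teacher: A Sharp Width Threshold for Two-Layer Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the initializations from which gradient flow on a two-layer linear network learns every teacher. A positive conserved support gap is known to be sufficient. We prove that it is necessary, for each initialization and each smooth Polyak–Łojasiewicz loss with a unique minimizer. For the square loss, a conserved integer $k$ gives the exact worst case: among teachers with prescribed singular values, training can miss the $k$ leading modes, and never does worse. Under Gaussian initialization with equal variances, the gap opens at width $\frac12(\sqrt{d_u}+\sqrt{d_v})^2$, where $d_u,d_v$ are the input and output dimensions. This threshold also governs teachers chosen independently of the initialization. Above it, a large initial variance accelerates training. Below it, the loss stalls on a plateau whose duration is proportional to the variance. For $d\times d$ teachers at width $n<2d$, the relative height of the plateau is asymptotically $(1-n/2d)^2$. The worst-case formula extends to gradient descent and heavy-ball momentum under explicit conditions.

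## 1. Introduction

Zhang and Peyré (2026) attach a conserved *support gap* to the neuron covariance of a two-layer linear network. When this gap is positive, one initialization gives exponential convergence for every smooth Polyak–Łojasiewicz (PL) loss. They also exhibit narrow Gaussian networks whose gap vanishes, and leave the fate of those networks undecided.

A vanishing gap could be harmless. Once the network can represent all linear maps, each fixed teacher is learned under the square loss from almost every initialization (Bah et al., 2022). We reverse the quantifiers: **which initializations learn every teacher, and how wide must a random network be to have this property?**

The support gap answers the first question exactly. When it vanishes, the covariance has a null vector with input and output components of equal length. Training transports this vector in a way that depends on the teacher, and a fixed-point argument produces a teacher that is never learned. For random networks, the existence of such a vector has a sharp threshold.

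**Related work.** Conservation of the layer imbalance is classical (Du et al., 2018). Min et al. (2021) prove exponential convergence for least squares from a positive *effective level of imbalance*, which equals the support gap. Zhang and Peyré (2026) treat PL losses. For isotropic sampling, they preserve the gap at widths above an unspecified multiple of $d_u+d_v$, and show that it typically vanishes when $d_v=1$ and $n\le d_u/16$. The preprint *What Layer Imbalances Guarantee in Deep Linear Networks* (arXiv:2612.47420) finds the worst tangent kernel among networks with given imbalances. That identifies one degenerate network on an invariant set. Our converse produces a failing trajectory from every point of the set.

Failures from particular balanced initializations appear in Arora et al. (2019). Nurisso et al. (2024) obtain an obstruction for shallow ReLU networks from disconnected invariant sets, which requires scalar input or output. Our obstruction comes from continuity in the teacher and holds in all dimensions. It is similar in spirit to obstructions to continuous feedback (Brockett, 1983).

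A fast lazy phase followed by slow feature learning is known in solvable models with one neuron or isotropic imbalance (Kunin et al., 2024; Dominé et al., 2025). Martin et al. (2026) analyze proportional dimensions, also with isotropic imbalance. The Gaussian imbalance is not isotropic, and its inertia determines our threshold.

**Our contributions.** Section 2 introduces the support defect, an integer that measures the failure of the gap condition. Section 3 proves that the gap is necessary and computes the worst limiting loss (Theorem 3 and Corollary 4). Section 4 locates the Gaussian width threshold (Theorem 5). Section 5 determines the height and duration of the plateau for fixed teachers (Theorems 6 and 7). Section 6 treats gradient descent and momentum. Proofs are in Appendix B.

**Setup.** Let $U\in\mathbb R^{d_u\times n}$, $V\in\mathbb R^{d_v\times n}$, $m:=d_u+d_v$ and $d:=\min(d_u,d_v)$. We absorb the mean-field factor $n^{-1/2}$ into the weights and write
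$$
W:=\binom UV,\qquad \Sigma:=WW^\top,\qquad S:=VU^\top,\qquad J:=\operatorname{diag}(I_{d_u},-I_{d_v}).
$$
A teacher $T\in\mathbb R^{d_v\times d_u}$ defines the objective $\ell(S-T)$.

**Assumption 1 (Smooth PL loss with a unique minimizer).** The gradient of $\ell$ is $L$-Lipschitz, $\ell(H)>\ell(0)=0$ for $H\ne0$, and $\|\nabla\ell\|_F^2\ge2\kappa\ell$ for some $\kappa>0$.

This implies $\ell(H)\ge\frac\kappa2\|H\|_F^2$ (Karimi et al., 2016). It covers regression with a nonsingular input second moment. The *square loss* is $\ell(H)=\frac12\|H\|_F^2$, with $\kappa=1$.

With $E:=\nabla\ell(S-T)$, gradient flow is
$$
\dot W=-GW,\qquad G:=\begin{pmatrix}0&E^\top\\E&0\end{pmatrix}.\tag{1}
$$
The loss $\Delta_t(T):=\ell(S_t-T)$ decreases to a limit $\Delta_\infty(T)$. Since $\|E_t\|_F^2\le2L\Delta_0$, solutions are global. At each finite time they depend continuously on $T$. We say that $W_0$ *learns* $T$ if $\Delta_\infty(T)=0$.

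## 2. Null directions of the covariance

**Gap and defect.** The relation $GJ+JG=0$ conserves the imbalance
$$
\Gamma:=W^\top JW=U^\top U-V^\top V.
$$
Let $p$ and $q$ count its positive and negative eigenvalues, so that $p\le\operatorname{rank}U$ and $q\le\operatorname{rank}V$. If $\lambda_1\le\dots\le\lambda_m$ are the eigenvalues of $\Sigma^{1/2}J\Sigma^{1/2}$, the support gap is $g(\Sigma):=\lambda_{d_v+1}-\lambda_{d_v}$. Zhang and Peyré (2026) prove
$$
\Delta_t\le\Delta_0e^{-2\kappa g(\Sigma_0)t}.\tag{2}
$$

**Definition (Support defect).** The defect $k(\Sigma)$ is the largest dimension of a subspace of $\ker\Sigma$ on which $z^\top Jz$ vanishes identically.

**Proposition 1 (Defect, inertia and gap).** For every $W$,
$$
k(\Sigma)=\min(d_u-p,\ d_v-q),\qquad
g(\Sigma)\ge\min_{|x|=|y|=1}|U^\top x+V^\top y|^2.
$$
Moreover, $g(\Sigma)>0$ if and only if $k(\Sigma)=0$.

The last equivalence is a form of Finsler's lemma (Finsler, 1937). The first formula shows that the defect is conserved.

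**Transport along training.** A positive defect constrains a $k\times k$ block of the predictor, in a moving frame.

**Proposition 2 (Transported frames).** Let $k:=k(\Sigma_0)\ge1$. For every $t\ge0$ there are matrices $X_t(T)\in\mathbb R^{d_u\times k}$ and $Y_t(T)\in\mathbb R^{d_v\times k}$, continuous in $T$ and with orthonormal columns, such that
$$
Y_t^\top S_tX_t=-X_t^\top U_tU_t^\top X_t\preceq0.
$$

## 3. Necessity of the support gap

**The worst teacher.** Fix $s_1\ge\dots\ge s_d\ge0$, and let $\mathcal T_s$ be the set of teachers with these singular values. Brouwer's theorem gives a teacher in $\mathcal T_s$ whose leading singular vectors are its own transported frames at time $t$. Compactness then gives one teacher whose loss stays large at all times.

**Theorem 3 (Exact worst-case loss).** Under Assumption 1, let $W_0$ be arbitrary and put $k:=k(\Sigma_0)$. Some $T\in\mathcal T_s$ satisfies
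$$
\Delta_t(T)\ge\frac\kappa2\sum_{i=1}^ks_i^2\qquad\text{for all }t\ge0.
$$
For the square loss,
$$
\max_{T\in\mathcal T_s}\Delta_\infty(T)=\frac12\sum_{i=1}^ks_i^2,\tag{3}
$$
and every maximizing teacher has $S_t\to T-T_{[k]}$, where $T_{[k]}$ is a best approximation of $T$ of rank at most $k$.

The worst case thus discards exactly the modes that a truncated singular value decomposition would keep. For any spectrum of rank at most $k$, some teacher makes the predictor converge to zero.

**Corollary 4 (Initializations that learn every teacher).** Under Assumption 1, fix $R>0$. The following are equivalent:

1. $g(\Sigma_0)>0$.
2. $W_0$ learns every teacher.
3. $W_0$ learns every rank-one teacher of norm $R$.

**Remark (The teacher is compatible with the conservation laws).** If $k\ge1$, every rank-one teacher $Ryx^\top$, with $|x|=|y|=1$, is represented by a network with imbalance $\Gamma$. Diagonalize $\Gamma$ and choose the first neuron as $(bx,cy)$, with $bc=R$ and $b^2-c^2=\Gamma_{11}$. Realize the other diagonal entries by mutually orthogonal neurons in $x^\perp\times\{0\}$ and $\{0\}\times y^\perp$. There is room because $p<d_u$ and $q<d_v$.

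## 4. The critical width

**Gaussian initialization.** Let the entries of $U_0$ and $V_0$ be independent centered Gaussians with variances $\sigma_u^2/n$ and $\sigma_v^2/n$, where $\sigma_u,\sigma_v>0$. Define
$$
\theta:=\frac{\sigma_u^2}{\sigma_u^2+\sigma_v^2},\qquad
n_\star:=\frac{(\sigma_u\sqrt{d_u}+\sigma_v\sqrt{d_v})^2}{\sigma_u^2+\sigma_v^2}.
$$
In the *proportional regime*, $\sigma_u,\sigma_v$ are fixed, $m\to\infty$, $d_u/m\to a\in(0,1)$ and $n/m\to\nu\in(0,\infty)$. Put $\nu_\star:=\lim n_\star/m\le1$. For $\nu<1$, set
$$
K(a,\theta):=(a-\nu)_++\int_\theta^1\frac{\sqrt{[(r_+-x)(x-r_-)]_+}}{2\pi x(1-x)}\,dx,\qquad
r_\pm:=\Bigl(\sqrt{a\nu}\pm\sqrt{(1-a)(1-\nu)}\Bigr)^2,\tag{4}
$$
and write $K_u:=K(a,\theta)$ and $K_v:=K(1-a,1-\theta)$.

**Theorem 5 (Sharp width threshold).**

(i) In all dimensions and for every $\beta>0$, with probability at least $1-e^{-\beta^2/2}$,
$$
g(\Sigma_0)\ge\frac{\sigma_u^2+\sigma_v^2}{n}\bigl(\sqrt{n-1}-\sqrt{n_\star}-\beta\bigr)_+^2.
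$$

(ii) In the proportional regime with $\nu<\nu_\star$,
$$
\frac{d_u-p}{m}\to K_u>0,\qquad \frac{d_v-q}{m}\to K_v>0\qquad\text{in probability.}
$$

Consequently, under Assumption 1, the probability that $W_0$ learns every teacher tends to one if $\nu>\nu_\star$ and to zero if $\nu<\nu_\star$.

One always has $d<n_\star\le m$. For $d_u=d_v=d$ and equal variances, $n_\star=2d$. In that case symmetry and $p+q=n$ give $K_u=K_v=(1-\nu)/2$, so $k=d-n/2+o(d)$. A Gaussian network of width $d$ can represent every teacher, yet for some teacher it misses about half of the modes.

## 5. Fixed teachers and large initialization

The teachers of Theorem 3 depend on $W_0$. We now fix the teacher in advance, use the square loss, and start from $\sqrt\alpha\,W_0$, with $W_0$ Gaussian and $\alpha$ large.

**Height of the plateau.** In the proportional regime, put
$$
\rho:=\frac{K_uK_v}{a(1-a)}>0\quad\text{if }\nu<\nu_\star,\qquad \rho:=0\quad\text{if }\nu>\nu_\star.
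$$

**Theorem 6 (Plateau below the critical width).** Let $\nu\ne\nu_\star$, and take deterministic teachers with $\|T\|_{\rm op}\le1$ and $\liminf\|T\|_F^2/m>0$. Let $\alpha=\alpha_m\to\infty$ at any rate, and let $2\le t_m=o(\alpha_m)$. Then
$$
\sup_{2\le t\le t_m}\left|\frac{\|S_t-T\|_F^2}{\|T\|_F^2}-\rho\right|\to0\qquad\text{in probability.}
$$

For square teachers and equal variances, $\rho=\lim(1-n/2d)_+^2$.

The initial tangent kernel does not detect this transition, since it is invertible as soon as $n\ge d$. The lazy approximation of Chizat et al. (2019) does not apply because the initial predictor has size $\alpha$. Below the threshold, cancelling that predictor makes the kernel degenerate.

**Duration of the plateau.** The remaining error is removed by a slow rotation of the factors. For $X\in\mathbb R^{d_u\times p}$ and $Y\in\mathbb R^{d_v\times q}$ of full column rank, define
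$$
f(X,Y):=\tfrac12\|(I-YY^\dagger)\,T\,(I-XX^\dagger)\|_F^2,\tag{5}
$$
where $\dagger$ denotes the pseudoinverse.

**Theorem 7 (Training time).** Fix the dimensions and a teacher $T\neq0$ of rank at most $n$. Let $t_\delta(\alpha)$ be the first time at which $\|S_t-T\|_F^2\le\delta$. As $\alpha\to\infty$:

(i) If $g(W_0W_0^\top)>0$, then $t_\delta(\alpha)=O(\alpha^{-1}\log\alpha)$ for every $\delta>0$.

(ii) Almost surely on the event $g(W_0W_0^\top)=0$, there is a gradient-flow trajectory $(X_\xi,Y_\xi)$ of $f$ such that
$$
\|S_{\alpha\xi}-T\|_F^2\to h(\xi):=2f(X_\xi,Y_\xi)\qquad\text{for every }\xi>0.
$$
The function $h$ is positive and decreases strictly to zero. Hence $t_\delta(\alpha)\sim\alpha\,h^{-1}(\delta)$ for $0<\delta<h(0)$.

## 6. Gradient descent and heavy-ball momentum

Consider gradient descent $W_{j+1}=(I-\tau G_j)W_j$ with $\tau>0$, and the heavy-ball flow $\ddot W+\gamma\dot W+GW=0$ with $\gamma>0$ and $\dot W_0=0$. Neither conserves $\Gamma$, but the obstruction survives a small drift.

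**Proposition 8 (Stability of the worst case).** Use the square loss, and suppose that $\Gamma_0$ is invertible and $s\ne0$. Put $\eta:=\sigma_{\min}(\Gamma_0)$ and $M:=\|S_0\|_F+|s|$. The limiting loss exists and satisfies (3) for gradient descent if
$$
\tau<\min\Bigl\{\frac{\eta}{M^2},\ \frac1{6\|\Gamma_0\|_F+8M}\Bigr\},
$$
and for heavy-ball momentum if $\gamma^2>M^2/\eta$.

## 7. Conclusion

A two-layer linear network learns every teacher exactly when its initial support gap is positive. When the gap vanishes, the support defect counts the leading modes that training can miss. Gaussian networks pass between these cases at width $n_\star$, where the effect of a large initialization on training time also reverses. We have not treated the critical window $\nu=\nu_\star$, non-Gaussian sampling, or deeper networks.

## Appendix A. Notation table

| Notation | Meaning | First reference |
|---|---|---|
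| $S,T,E,\Delta_t$ | Predictor, teacher, loss gradient, loss | Section 1 |
| $\Gamma,p,q$ | Imbalance and its inertia | Section 2 |
| $g,k$ | Support gap and defect | Section 2 |
| $\mathcal T_s$ | Teachers with singular values $s$ | Section 3 |
| $n_\star,K_u,K_v$ | Critical width, limiting inertia deficits | Section 4 |
| $\alpha,\rho,f$ | Initial scale, plateau height, reduced loss | Section 5 |
| $P,Q$ | Projectors defining the slow block | Appendix B.4 |

## Appendix B. Technical details and proofs

### B.1. Defect and transport

*Proof of Proposition 1.* Equip $\mathbb R^m$ with the form $J$, and call a subspace isotropic if the form vanishes on it. Since $\Gamma=W^\top JW$, the restriction of $J$ to $\mathcal R:=\operatorname{range}W$ has $p$ positive and $q$ negative squares. Write $\mathcal R=\mathcal R_1\oplus\mathcal N$, with $\mathcal N$ its radical and $\mathcal R_1$ nondegenerate. Then $\mathcal R_1^{\perp_J}$ has signature $(d_u-p,d_v-q)$. By Witt's theorem, all its maximal isotropic subspaces have dimension $\min(d_u-p,d_v-q)$.

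Multiplication by $J$ preserves the form and maps $\ker\Sigma$ onto $\mathcal R^{\perp_J}\subset\mathcal R_1^{\perp_J}$. This bounds $k$ from above. Conversely, a maximal isotropic subspace of $\mathcal R_1^{\perp_J}$ containing $\mathcal N$ is $J$-orthogonal to both $\mathcal R_1$ and $\mathcal N$. It therefore lies in $\mathcal R^{\perp_J}$, which proves the formula for $k$.

The matrices $\Gamma$, $J\Sigma$ and $\Sigma^{1/2}J\Sigma^{1/2}$ share their nonzero eigenvalues. Hence $\lambda_{d_v}\le0\le\lambda_{d_v+1}$. The first inequality is strict exactly when $q=d_v$, and the second exactly when $p=d_u$. Thus $g>0$ if and only if $k=0$.

Both sides of the lower bound on $g$ are continuous functions of $\Sigma$, so we may assume $\Sigma\succ0$. Choose nonzero $z_\pm$ with $\Sigma z_+=\lambda_{d_v+1}Jz_+$ and $\Sigma z_-=\lambda_{d_v}Jz_-$. Positivity of $\Sigma$ allows the normalization $z_\pm^\top Jz_\pm=\pm1$. The eigenvalues differ, so $z_+$ and $z_-$ are orthogonal for both $J$ and $\Sigma$. Change a sign so that $z_+^\top z_-\ge0$. Then $z:=z_++z_-$ satisfies
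$$
z^\top Jz=0,\qquad |z|^2\ge2,\qquad z^\top\Sigma z=g.
$$
The vector $\sqrt2z/|z|=(x,y)$ has $|x|=|y|=1$ and $|U^\top x+V^\top y|^2\le g$. ∎

*Proof of Proposition 2.* Choose $Z_0\in\mathbb R^{m\times k}$ of rank $k$ with $W_0^\top Z_0=0$ and $Z_0^\top JZ_0=0$. Solve $\dot Z=G_tZ$. The solution has rank $k$, is continuous in $T$, and satisfies
$$
\tfrac{d}{dt}(W^\top Z)=0,\qquad \tfrac d{dt}(Z^\top JZ)=Z^\top(GJ+JG)Z=0.
$$
Its two blocks therefore obey $Z_u^\top Z_u=Z_v^\top Z_v=\frac12Z^\top Z=:D\succ0$. The matrices $X:=Z_uD^{-1/2}$ and $Y:=Z_vD^{-1/2}$ have orthonormal columns. Finally, $W^\top Z=0$ gives $V^\top Y=-U^\top X$, and so $Y^\top SX=-X^\top UU^\top X$. ∎

### B.2. The worst teacher

Let $\mathcal B:=\{T:\|T\|_F\le|s|\}$, a closed ball containing $\mathcal T_s$.

**Lemma 9 (Fixed point).** Let $S(T)$ be a predictor for each $T\in\mathcal B$. Suppose that $X(T),Y(T)$ are continuous, have $k$ orthonormal columns, and make the diagonal of $Y^\top SX$ nonpositive. Then some $T\in\mathcal T_s$ satisfies $\|S(T)-T\|_F^2\ge\sum_{i\le k}s_i^2$.

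*Proof.* Every vector bundle over a closed ball is trivial. Apply this to the orthogonal complements of the two frames, and orthonormalize. This extends $X,Y$ to continuous maps $\widehat X:\mathcal B\to O(d_u)$ and $\widehat Y:\mathcal B\to O(d_v)$ whose first $k$ columns are $X,Y$.

Let $D_s$ be the $d_v\times d_u$ diagonal matrix with diagonal $s$. The continuous map $T\mapsto\widehat Y(T)D_s\widehat X(T)^\top$ sends $\mathcal B$ into $\mathcal T_s\subset\mathcal B$. By Brouwer's theorem it has a fixed point $T$. There $Y^\top TX=\operatorname{diag}(s_1,\dots,s_k)$, so the $i$th diagonal entry of $Y^\top(T-S)X$ is at least $s_i$. ∎

The matching upper bound uses the classical structure of critical points (Baldi and Hornik, 1989).

**Lemma 10 (Critical points).** Let $W$ be critical for the square loss with teacher $T\in\mathcal T_s$. Suppose $\operatorname{rank}U\ge p$ and $\operatorname{rank}V\ge q$. Then $\operatorname{rank}E\le k=\min(d_u-p,d_v-q)$ and $\|E\|_F^2\le\sum_{i\le k}s_i^2$. If the second bound is an equality, $-E$ is a best approximation of $T$ of rank at most $k$.

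*Proof.* Criticality means $EU=0$ and $E^\top V=0$, which gives the rank bound. It also gives $ES^\top=0$ and $E^\top S=0$. The nonzero singular values of $T=S-E$ are therefore those of $S$ together with those of $E$. This bounds $\|E\|_F^2$. In the equality case, $\|T+E\|_F^2=\sum_{i>k}s_i^2$, which is the Eckart–Young minimum. ∎

*Proof of Theorem 3.* The lower bound is trivial for $k=0$. For $k\ge1$, Proposition 2, Lemma 9 and quadratic growth show that each set
$$
\mathcal C_t:=\Bigl\{T\in\mathcal T_s:\Delta_t(T)\ge\tfrac\kappa2\textstyle\sum_{i\le k}s_i^2\Bigr\}
$$
is nonempty. These sets are compact, and they decrease with $t$ because the loss does. Any teacher in their intersection proves the first claim.

Expanding $\|\Gamma\|_F^2$ gives
$$
\|UU^\top\|_F^2+\|VV^\top\|_F^2=\|\Gamma\|_F^2+2\|S\|_F^2.\tag{6}
$$
Square-loss trajectories are therefore bounded. A bounded gradient trajectory of an analytic function converges to a critical point (Łojasiewicz, 1984). The limit has imbalance $\Gamma$, so Lemma 10 proves the remaining claims. ∎

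*Proof of Corollary 4.* Estimate (2) gives $1\Rightarrow2$, and $2\Rightarrow3$ is immediate. If $g=0$, then $k\ge1$, and Theorem 3 with $s=(R,0,\dots,0)$ contradicts statement 3. ∎

### B.3. The Gaussian threshold

We use two results from random matrix theory. Let $Z\in\mathbb R^{n\times m}$ and $\chi\in\mathbb R^m$ be standard Gaussian.

*Gordon's inequality* (Gordon, 1988, combined with Gaussian concentration). For a compact subset $\mathcal A$ of the unit sphere, with probability at least $1-e^{-\beta^2/2}$,
$$
\min_{w\in\mathcal A}|Zw|\ge\sqrt{n-1}-\mathbb E\max_{w\in\mathcal A}\langle\chi,w\rangle-\beta.
$$

*Wachter's law* (Wachter, 1980). Let $\Pi$ project onto $\ker Z$, and let $\Pi_u$ project onto the first $d_u$ coordinates. In the proportional regime with $\nu<1$, the empirical spectral law of $\Pi\Pi_u\Pi$ converges weakly in probability. On $(0,1]$, the limit consists of an atom of mass $(a-\nu)_+$ at $1$ and the density in (4).

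*Proof of Theorem 5.* Write $W_0^\top=n^{-1/2}Z\operatorname{diag}(\sigma_uI,\sigma_vI)$.

(i) Take $\mathcal A:=\{(\sqrt\theta x,\sqrt{1-\theta}\,y):|x|=|y|=1\}$. Then
$$
\mathbb E\max_{w\in\mathcal A}\langle\chi,w\rangle\le\sqrt{\theta d_u}+\sqrt{(1-\theta)d_v}=\sqrt{n_\star}.
$$
Proposition 1 gives $g\ge n^{-1}(\sigma_u^2+\sigma_v^2)\min_{\mathcal A}|Zw|^2$. Apply Gordon's inequality.

(ii) For $n\le m$, $\det\Gamma$ is a nonzero polynomial in $W_0$, so $\Gamma$ is almost surely invertible. By the proof of Proposition 1, $J$ then has signature $(d_u-p,d_v-q)$ on $\ker\Sigma_0$. The substitution $w=(\sigma_ux,\sigma_vy)$ maps this kernel onto $\ker Z$, and
$$
|x|^2-|y|^2=(\sigma_u^{-2}+\sigma_v^{-2})\bigl(|\Pi_uw|^2-\theta|w|^2\bigr).
$$
Thus $d_u-p$ is the number of eigenvalues of $\Pi\Pi_u\Pi$ above $\theta$. Wachter's law gives $(d_u-p)/m\to K(a,\theta)$. This holds for every $\nu<1$ and $\theta\in(0,1)$.

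For positivity, write $a=\cos^2\phi$, $\nu=\cos^2\psi$ and $\theta=\cos^2\omega$, with angles in $(0,\pi/2)$. Then $\nu_\star=\cos^2(\phi-\omega)$ and $r_+=\cos^2(\phi-\psi)$. The condition $\nu<\nu_\star$ reads $\psi>|\phi-\omega|$. If $\phi<\psi$, the atom in (4) is positive. Otherwise $0\le\phi-\psi<\omega$, so $r_+>\theta$ and the integral is positive. Exchanging the two layers treats $K_v$.

The final statement follows from (i), (ii), Proposition 1 and Corollary 4. ∎

### B.4. The slow block

From now on the loss is the square loss, so $E=S-T$. The flow commutes with orthogonal changes of hidden coordinates, and we take $\Gamma$ diagonal. For $\eta>0$, split the neurons into
$$
I_+:=\{i:\Gamma_{ii}\ge\eta\},\qquad I_-:=\{i:\Gamma_{ii}\le-\eta\},
$$
and $r$ remaining indices. Subscripts $\pm$ select the corresponding columns. Conservation gives $U_+^\top U_+\succeq\eta I$ and $V_-^\top V_-\succeq\eta I$ at all times. Put
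$$
P:=I-U_+U_+^\dagger,\qquad Q:=I-V_-V_-^\dagger.
$$

**Lemma 11 (Dimension-free estimates).** For every teacher $T$:

(a) $\operatorname{rank}(QSP)\le r$.

(b) $\eta(\|V_+\|_F^2+\|U_-\|_F^2)\le\|S\|_F^2$.

(c) $\|\dot P\|_F+\|\dot Q\|_F\le2\eta^{-1}\|E\|_{\rm op}\|S\|_F$.

(d) $\frac d{dt}\|E\|_F^2\le-2\eta(\|E\|_F^2-\|QEP\|_F^2)$.

(e) $\|E_t\|_{\rm op}\le\min\{\|E_0\|_{\rm op},\ \|T\|_{\rm op}+1/(2t)\}$.

*Proof.* (a) In $S=\sum_iv_iu_i^\top$, the terms in $I_+$ are annihilated by $P$ and those in $I_-$ by $Q$.

(b) The off-diagonal entries of $U^\top U$ and $V^\top V$ agree. Hence
$$
\|S\|_F^2=\langle U^\top U,V^\top V\rangle\ge\sum_i|u_i|^2|v_i|^2.
$$
Now use $|u_i|^2\ge\eta$ on $I_+$ and $|v_i|^2\ge\eta$ on $I_-$.

(c) The matrix $\dot P$ is $PE^\top V_+U_+^\dagger$ plus its transpose, and these two terms are orthogonal. Thus $\|\dot P\|_F\le\sqrt{2/\eta}\,\|E\|_{\rm op}\|V_+\|_F$. Add the analogous bound for $Q$ and apply (b).

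(d) We have $\dot E=-EUU^\top-VV^\top E$, with $UU^\top\succeq\eta(I-P)$ and $VV^\top\succeq\eta(I-Q)$. Moreover,
$$
\|E(I-P)\|_F^2+\|(I-Q)E\|_F^2\ge\|E\|_F^2-\|QEP\|_F^2.
$$

(e) The function $e:=\|E\|_{\rm op}$ is locally Lipschitz. At a point of differentiability, take leading unit singular vectors $x,y$, with $Ex=ey$. Then
$$
\dot e=-e(|U^\top x|^2+|V^\top y|^2)\le-2e|y^\top Sx|\le-2(e-\|T\|_{\rm op})_+^2.
$$
Integration gives both bounds. ∎

**Rescaling.** Put $\varepsilon:=1/\alpha$. If $W_t$ starts from $W_0$ with teacher $\varepsilon T$, then $\sqrt\alpha\,W_{\alpha t}$ is the flow from $\sqrt\alpha\,W_0$ with teacher $T$. The residual of the latter at time $t$ is $E_{t/\varepsilon}/\varepsilon$.

### B.5. Height of the plateau

*Proof of Theorem 6.* Gaussian singular-value bounds (Vershynin, 2018, Section 7.3) give a constant $B$ such that $\|W_0\|_{\rm op}\le B$ with probability tending to one. When $\nu<1$, they also give $W_0^\top W_0\succeq bI$ for a constant $b>0$. We work on these events.

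If $\nu>\nu_\star$, Theorem 5(i) gives $g(W_0W_0^\top)\ge c>0$ with probability tending to one. By (2), the squared error for $t\ge2$ is at most $m(\alpha B^2+1)^2e^{-4c\alpha}=o(m)$.

Assume now $\nu<\nu_\star$, and use the rescaled flow with teacher $\varepsilon T$. We must estimate $\|E_t\|_F/\varepsilon$ on $[2/\varepsilon,t_1]$, where $t_1:=t_m/\varepsilon$ satisfies $\varepsilon^2t_1\to0$. Fix $\eta\in(0,b)$ and $t_0\ge1$, and take $m$ large enough that $1/\varepsilon\ge t_0$.

*Step 1: few neurons are nearly balanced.* We have
$$
\Gamma-\eta I\succeq(1-\eta/b)U_0^\top U_0-(1+\eta/b)V_0^\top V_0.
$$
The right side is the imbalance of a Gaussian network whose variance parameter tends to $\theta$ as $\eta\to0$. Its number of positive eigenvalues bounds $|I_+|$ from below. The same argument applies to $|I_-|$. Using $p+q=n$, the limit in the proof of Theorem 5(ii), and continuity of $K$ in $\theta$, we obtain
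$$
\frac rm=\frac{(p-|I_+|)+(q-|I_-|)}m\le\delta_\eta+o_{\mathbb P}(1),\qquad\lim_{\eta\to0}\delta_\eta=0.\tag{7}
$$

*Step 2: reference projectors.* Let $\bar P,\bar Q$ be the projectors at time $t_0$ for the flow from $W_0$ with teacher zero. Replacing $(U_0,V_0)$ by $(O_uU_0,O_vV_0)$, with $O_u,O_v$ orthogonal, preserves both the Gaussian law and $\Gamma$. It conjugates $\bar P$ by $O_u$ and $\bar Q$ by $O_v$. Conditionally on $\Gamma$, these projectors are therefore independent and uniformly distributed. For $H:=\|\bar QT\bar P\|_F$, this gives
$$
\mathbb E[H^2\mid\Gamma]=\frac{(d_u-|I_+|)(d_v-|I_-|)}{d_ud_v}\|T\|_F^2.
$$
As a function of each underlying Haar rotation, $H$ is $1$-Lipschitz in Frobenius norm. Such a function on $SO(N)$ has variance $O(1/N)$ (Meckes, 2019, Chapter 5). With Theorem 5(ii) and (7), we obtain
$$
H^2/\|T\|_F^2=\rho+O(\delta_\eta)+o_{\mathbb P}(1).\tag{8}
$$

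*Step 3: the true projectors stay close.* On $[0,t_0]$, Lemma 11(e) bounds the operator norms of both trajectories by $Be^{(B^2+1)t_0}$. By Grönwall's inequality in operator norm, they differ by $O(\varepsilon)$, with a constant depending only on $B,t_0$. Since $U_+^\top U_+\succeq\eta I$ and $V_-^\top V_-\succeq\eta I$ along both flows,
$$
\|P_{t_0}-\bar P\|_{\rm op}+\|Q_{t_0}-\bar Q\|_{\rm op}\le C\varepsilon,\qquad C=C(B,t_0,\eta).
$$
Lemma 11(e), applied with teacher $\varepsilon T$, also gives
$$
\|E_t\|_{\rm op}\le\varepsilon+\frac1{2t},\qquad\|S_t\|_{\rm op}\le2\varepsilon+\frac1{2t}.
$$
By (c), $\|\dot P\|_F+\|\dot Q\|_F\le2\eta^{-1}\sqrt m\,(4\varepsilon^2+t^{-2})$. By (a), $\|QSP\|_F\le3\varepsilon\sqrt r$ for $t\ge1/\varepsilon$. Since $QEP=QSP-\varepsilon QTP$, it follows that on $[1/\varepsilon,t_1]$,
$$
\Bigl|\frac{\|QEP\|_F}\varepsilon-H\Bigr|\le\zeta\sqrt m,\qquad
\zeta:=3\sqrt{\frac rm}+C\varepsilon+\frac2\eta\Bigl(4\varepsilon^2t_1+\frac1{t_0}\Bigr).
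$$

*Step 4: the other blocks decay.* Integrate (d) from time $1/\varepsilon$, where $\|E\|_F\le2\varepsilon\sqrt m$. Together with $\|E\|_F\ge\|QEP\|_F$, this yields, on $[2/\varepsilon,t_1]$,
$$
H-\zeta\sqrt m\le\frac{\|E_t\|_F}\varepsilon\le H+\zeta\sqrt m+2\sqrt m\,e^{-\eta/\varepsilon}.
$$
Divide by $\|T\|_F$, which has order $\sqrt m$. Let $m\to\infty$, then $t_0\to\infty$, then $\eta\to0$, and use (7) and (8). ∎

### B.6. Duration of the plateau

*Proof of Theorem 7.* Part (i) follows from (2), since the gap is multiplied by $\alpha$ and the initial loss is $O(\alpha^2)$.

For (ii), we may assume $n<m$, since otherwise $\Sigma_0\succ0$ almost surely. Then $\Gamma$ is almost surely invertible. On the event $g=0$ we have $p<d_u$, $q<d_v$ and $p+q=n$. Take $\eta:=\sigma_{\min}(\Gamma)$, so that $r=0$ and $QSP=0$. We use the rescaled flow with $0\le\varepsilon\le1$. Constants may depend on $W_0$ and $T$, but not on $t$ or $\varepsilon$. By (6), the factors are uniformly bounded.

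*Step 1: the fast phase.* Since $QEP=-\varepsilon QTP$, Lemma 11(d) gives
$$
\|E_t\|_F^2+\|S_t\|_F^2\le C(\varepsilon^2+e^{-2\eta t}).\tag{9}
$$
By (b) and (c), the norms of $\dot U_+,\dot V_-,\dot P,\dot Q$ are also at most $C(\varepsilon^2+e^{-2\eta t})$. For $\varepsilon=0$, the blocks $V_+,U_-$ tend to zero, and $(U_+,V_-)$ converges to a point $(X_0,Y_0)$ of the compact analytic manifold
$$
\mathcal M:=\{(X,Y):X^\top X=\Gamma_{++},\ Y^\top Y=-\Gamma_{--}\}.
$$
Put $t_\varepsilon:=2\eta^{-1}\log(1/\varepsilon)$. Between a fixed time $t_0$ and $t_\varepsilon$, the pair $(U_+,V_-)$ moves by at most $C(\varepsilon^2t_\varepsilon+e^{-2\eta t_0})$. Continuous dependence on $[0,t_0]$, followed by $t_0\to\infty$, shows that $(U_+,V_-)(t_\varepsilon)\to(X_0,Y_0)$ as $\varepsilon\to0$.

*Step 2: the reduced flow.* Let $F:=E+\varepsilon QTP$, so that $\|F\|_F^2=\|E\|_F^2-\varepsilon^2\|QTP\|_F^2$. By (d) and Step 1,
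$$
\tfrac d{dt}\|F\|_F^2\le-2\eta\|F\|_F^2+C\varepsilon^2(\varepsilon^2+e^{-2\eta t}).
$$
Hence $\|F_t\|_F^2\le C(e^{-2\eta t}+\varepsilon^4+\varepsilon^2te^{-2\eta t})$. For $t\ge t_\varepsilon$, we conclude that $F=O(\varepsilon^2)$. In the same range, $V_+,U_-=O(\varepsilon)$ by (b) and (9).

Now $QS=QV_+U_+^\top$, $S=\varepsilon T-\varepsilon QTP+F$ and $P(U_+^\dagger)^\top=0$. Therefore
$$
QV_+=QS(U_+^\dagger)^\top=\varepsilon QT(U_+^\dagger)^\top+O(\varepsilon^2).
$$
Substitute this into $\dot U_+=-E^\top V_+=\varepsilon PT^\top QV_++O(\varepsilon^3)$, and argue symmetrically for $V_-$:
$$
\dot U_+=\varepsilon^2PT^\top QT(U_+^\dagger)^\top+O(\varepsilon^3),\qquad
\dot V_-=\varepsilon^2QTPT^\top(V_-^\dagger)^\top+O(\varepsilon^3).
$$
Differentiating (5) identifies the leading terms as $-\varepsilon^2\nabla f(U_+,V_-)$.

Since $X^\top\nabla_Xf=0$ and $Y^\top\nabla_Yf=0$, the gradient flow $(X_\xi,Y_\xi)$ of $f$ from $(X_0,Y_0)$ stays on $\mathcal M$. It is the Riemannian gradient flow of $f|_{\mathcal M}$. Both trajectories lie in a fixed compact set of full-rank pairs, on which $\nabla f$ is Lipschitz. As $\varepsilon^2t_\varepsilon\to0$, Grönwall's inequality gives $(U_+,V_-)(\xi/\varepsilon^2)\to(X_\xi,Y_\xi)$ for each $\xi>0$. Thus $\|E_{\xi/\varepsilon^2}\|_F^2/\varepsilon^2\to h(\xi)$.

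*Step 3: the reduced loss tends to zero.* The group $O(d_u)\times O(d_v)$ acts transitively and isometrically on $\mathcal M$. By the invariance used in Appendix B.5, $(X_0,Y_0)$ is uniform on $\mathcal M$ conditionally on $\Gamma$. The projectors have positive rank and $T\ne0$, so $h(0)>0$ almost surely.

The reduced flow converges by Łojasiewicz's theorem. For a smooth Riemannian gradient flow, the initial points attracted to critical points with a negative Hessian eigenvalue form a null set (Bah et al., 2022). Almost surely, then, the limit $(X,Y)$ has a positive semidefinite Hessian. Let $P,Q$ be its projectors and suppose that $QTP\ne0$.

Criticality says that $A:=T^\top QT$ preserves $\operatorname{range}X$ and its orthogonal complement. The complement contains a unit eigenvector $x$ with eigenvalue $\lambda>0$. If $\operatorname{range}X$ contained a unit null vector $x'$ of $A$, rotating $X$ by an angle $\varphi$ in the plane of $x,x'$ would change $f$ by $-\frac\lambda2\sin^2\varphi$. This contradicts the Hessian condition. Consequently,
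$$
\operatorname{rank}(QT)=p+\operatorname{rank}(QTP),\qquad\text{and symmetrically}\qquad\operatorname{rank}(TP)=q+\operatorname{rank}(QTP).
$$
The Frobenius rank inequality now gives
$$
\operatorname{rank}T\ge\operatorname{rank}(QT)+\operatorname{rank}(TP)-\operatorname{rank}(QTP)>p+q=n,
$$
a contradiction. Hence $h(\xi)\to0$.

The trajectory is therefore nonconstant and meets no critical point in finite time. So $h$ is positive and strictly decreasing. Monotonicity of the training loss gives the asymptotics of $t_\delta$. ∎

### B.7. Gradient descent and momentum

*Proof of Proposition 8.* For $T\in\mathcal B$, we have $\Delta_0\le M^2/2$. We first show that $\|\Gamma-\Gamma_0\|_F$ stays below a constant smaller than $\eta$.

*Gradient descent.* Put $B:=3\|\Gamma_0\|_F+4M$ and $N_j:=\|G_jW_j\|_F^2$. Suppose that $\Delta_j\le\Delta_0$ and $\|\Gamma_j-\Gamma_0\|_F<\eta$. Then $\|S_j\|_F\le2M$, and (6) gives $\|U_j\|_{\rm op}^2+\|V_j\|_{\rm op}^2\le B$. In particular, $N_j\le BM^2$.

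The part of $S_{j+1}-S_j$ that is linear in $\tau$ has inner product $-\tau N_j$ with $E_j$ and norm at most $\tau\sqrt{BN_j}$. The quadratic part has norm at most $\tau^2N_j/2$. Since $\tau B\le1/2$ and $\tau M\le1/8$,
$$
\Delta_{j+1}-\Delta_j\le-\tau N_j\Bigl[1-\frac{\tau M}2-\frac{\tau B}2\Bigl(1+\frac{\tau M}2\Bigr)^2\Bigr]\le-\frac{\tau N_j}2.
$$
Also, $\Gamma_{j+1}-\Gamma_j=\tau^2(G_jW_j)^\top J(G_jW_j)$. The accumulated drift is therefore at most $\tau^2\sum_{i\le j}N_i\le2\tau\Delta_0\le\tau M^2<\eta$. This closes the induction.

*Heavy ball.* The energy $\mathcal E:=\Delta+\frac12\|\dot W\|_F^2$ satisfies $\dot{\mathcal E}=-\gamma\|\dot W\|_F^2$, so the flow is global. Differentiation gives $\ddot\Gamma+\gamma\dot\Gamma=2\dot W^\top J\dot W$, with $\dot\Gamma_0=0$. Thus
$$
\Gamma_t-\Gamma_0=\frac2\gamma\int_0^t\bigl(1-e^{-\gamma(t-t')}\bigr)\dot W_{t'}^\top J\dot W_{t'}\,dt',
$$
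whose Frobenius norm is at most $2\Delta_0/\gamma^2\le M^2/\gamma^2<\eta$.

*The worst case.* Split the neurons according to $\Gamma_0$, as in Appendix B.4. In both dynamics, the drift bound keeps $U_+^\top U_+$ and $V_-^\top V_-$ uniformly positive definite. At each time, $P$ and $Q$ are continuous in $T\in\mathcal B$, have constant ranks at least $k$, and satisfy $QSP=0$. Their ranges are trivial bundles over $\mathcal B$, so they contain continuous $k$-frames to which Lemma 9 applies.

The nested-set argument of Theorem 3, applied to $\Delta_j$ or to $\mathcal E_t$, gives a teacher for which this quantity never falls below $\frac12\sum_{i\le k}s_i^2$.

All trajectories are bounded by (6). Their accumulation points are critical, by summability of $N_j$ for gradient descent and by LaSalle's principle for heavy ball. In the latter case $\dot W_t\to0$, so the loss and the energy have the same limit. Lemma 10 gives the matching upper bound. ∎
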